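# Joint Posterior Selection of Features and Autoregressive Lags without Stationarity: Optimal Signal Rates and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spike-and-slab selection of covariates and error lags in a linear regression with Gaussian autoregressive errors. Manna and Ghosh (2025) gave consistency theorems for stationary errors, one for the covariates given the autoregressive coefficients and one for the lags given that the regression has been recovered. We prove a finite-sample bound showing that the joint posterior selects both sets when every parameter is unknown. The errors may have real, complex or repeated unit roots. The number of candidate lags may be proportional to the sample size $n$, and the number $p$ of covariates may be nearly exponential in $n$. With a bounded number of active lags, selection succeeds at the minimax signal rates, for up to a constant multiple of $n/\log(pn)$ active covariates. Two converse theorems mark the limits of the result. Our dimension condition is sharp up to a constant, because beyond it spurious lags displace true covariates. With an explosive root, there is a well-conditioned design on which every selection procedure fails.

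**Keywords:** Autoregressive errors, Selection consistency, Spike and slab, Unit roots, Variable selection.

## 1 Introduction

A time series regression poses two selection problems. One must decide which covariates, possibly lagged, enter the mean, and which lags enter the error process. The problems interact, since a persistent pattern in the response can be attributed to either part of the model.

For independent errors, Bayesian selection consistency is well understood [1, 3, 13, 19]. Jeong and Ghosal [10] allow unknown correlation within independent groups whose covariance eigenvalues are bounded above and below. Ghosh, Khare and Michailidis [7] treat stable vector autoregressions. Chakraborty, Khare and Michailidis [4] select covariates, but not error lags, under serial correlation.

On the frequentist side, Wang, Li and Tsai [18] select covariates and error lags in fixed dimension. Nobari and Gibberd [14] give high-dimensional estimation bounds for AR(1) errors with coefficient in $(-1,1)$. The closest result with unit roots is that of Huang, Ing and Tsay [9], for the related ARX model. It requires polynomial $p$, $o(\sqrt n)$ candidate lags, and covariate signals larger than $\sqrt{s/n}$ times a power of $p$, where $s$ is the sparsity. In return it allows heteroscedastic non-Gaussian innovations and comes with a fast algorithm.

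We consider the model of Manna and Ghosh [12],
$$
y_t=\mathbf x_t^T\beta+\epsilon_t,\qquad \epsilon_t=\sum_{l=1}^q\phi_l\epsilon_{t-l}+\sigma u_t,\qquad t=1,\dots,n, \tag{1}
$$
where the $u_t$ are independent $N(0,1)$ and $\epsilon_t=0$ for $t\le0$. Their analysis builds on the coordinatewise posteriors of Chen and Walker [5]. Their main result, Theorem 3.2, gives selection consistency for $\beta$ at a given $\phi$. Their Theorem 3.4 treats $\phi$ conditionally on an event on which $\beta$ has been recovered. The signals do not shrink with $n$, and the errors are stationary. They also assume normalized correlations of order $n^{-1/2}$ between active and inactive covariates, and a bounded largest eigenvalue of the full Gram matrix. For standardized columns the last assumption forces $p=O(n)$, since that matrix has trace $p$ and rank at most $n$.

Our main result, Theorem 3.1, concerns the joint posterior and involves no such conditioning. It dispenses with stationarity, near-orthogonality and the upper eigenvalue bound, and it allows shrinking signals and growing supports. The passage to the joint posterior is not a formality. With the inclusion probabilities $1/p$ and $1/q$ used in [12], the joint posterior can discard a single covariate of constant strength once $\log p$ exceeds a multiple of $\sqrt{n\log n}$. We determine this threshold, up to a constant, for a whole family of priors.

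Section 2 specifies the prior, and Section 3 gives the conditions and the consistency theorems. Section 4 contains the converse results and Section 5 a discussion. The proofs are collected in the Appendix.

## 2 Bayesian Model for Covariate and Lag Selection

Let $B$ be the $n\times n$ backshift matrix, and put $\Phi(z)=1-\sum_l\phi_lz^l$ and $A(\phi)=\Phi(B)$. These matrices are lower triangular, have determinant one, and commute. The design $X$ is a fixed $n\times p$ matrix with columns $x_j$, which may include lagged covariates. The likelihood of $\theta=(\beta,\phi,\sigma)$ is
$$
f_\theta(y)=(2\pi\sigma^2)^{-n/2}\exp\{-\|A(\phi)(y-X\beta)\|^2/(2\sigma^2)\}.
$$

Let $S\subseteq\{1,\dots,p\}$ and $T\subseteq\{1,\dots,q\}$ index the included covariates and lags. For penalties $\lambda_\beta,\lambda_\phi>0$ and an integer $1\le K\le q$, their prior is
$$
\Pi(S,T)\propto e^{-\lambda_\beta|S|-\lambda_\phi|T|}\,\mathbf 1\{|T|\le K\}. \tag{2}
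$$
The choice $K=q$ gives independent Bernoulli indicators. Independently, $\sigma^2\sim IG(a,b)$ with fixed $a,b>0$. Given $(S,T,\sigma)$, the coefficients are independent, with
$$
\beta_j\ (j\in S),\ \phi_l\ (l\in T)\sim N(0,\sigma^{2\iota}\tau_1^2),\qquad\text{all others}\sim N(0,\sigma^{2\iota}\tau_0^2). \tag{3}
$$
We call these the slab and the spike coordinates. Here $\iota=1$ gives the scaling of [12], $\iota=0$ gives slabs free of $\sigma$, and $\tau_0=0$ is allowed. The prior does not confine $\phi$ to the stationary region.

The true parameter is $\theta^*=(\beta^*,\phi^*,\sigma_*)$, with density $f_*$ and polynomial $\Phi_*$. Its supports are $S_\beta$ and $S_\phi$, of sizes $s_\beta$ and $s_\phi$. We write $A_*=A(\phi^*)$, and $W=A_*X$ for the whitened design. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. Throughout, $M\ge1$ and $\xi\in(0,1]$ are fixed, and the positive constants $c,C$ depend only on $(M,\xi,a,b)$.

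## 3 Posterior Consistency

Our first condition replaces stationarity.

**Condition 1.** On the open unit disc, $\Phi_*$ has no zero, $|\Phi_*|\le M$ and $|\arg\Phi_*|\le M$, where the argument is the continuous branch vanishing at $0$. Moreover $M^{-1}\le\sigma_*\le M$, $q\le(1-M^{-1})n$ and $s_\phi\le K$.

Zeros on the unit circle are allowed. Part (a) of the next lemma shows that every fixed non-explosive autoregression qualifies for some $M$. So do local-to-unity sequences from the stationary side, and seasonal filters $(1-z)(1-z^m)$ with growing $m$. Part (b) says that $A_*^T$ is small wherever $A_*$ is small. This property will stand in for a lower bound on the singular values of $A_*$.

**Lemma 1.** (a) If $\Phi_*$ has no zero in the open unit disc, then $|\arg\Phi_*|\le(s_\phi+1)\pi$ there. If $\|\phi^*\|_1\le1$, then it has no such zero and $|\arg\Phi_*|\le\pi/2$.

(b) Under Condition 1, $\|A_*\|\le M$ and $\|A_*^{-1}\|\le(2n)^{\lceil M\rceil}$. For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $M$, such that
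$$
\|A_*^Tv\|\le\varepsilon\|v\|+C_\varepsilon\|A_*v\|\qquad(v\in\mathbb R^n). \tag{4}
$$

We compare a candidate $\theta$ with $\theta^*$ through the Bhattacharyya distance $-\log\int\sqrt{fg}$. Put
$$
r=\sigma_*/\sigma,\quad \delta=\phi-\phi^*,\quad \mu=X(\beta^*-\beta),\quad A_1=rA(\phi),
$$
$$
\Omega_*=A_*^TA_*,\quad\Omega_1=A_1^TA_1,\quad \bar\Omega=\tfrac12(\Omega_*+\Omega_1),\quad H=2(\Omega_*^{-1}+\Omega_1^{-1})^{-1}.
$$
When $\mu=0$, the distance between $f_\theta$ and $f_*$ is
$$
D=D(\phi,\sigma)=\tfrac12\log(\det\bar\Omega/r^n).
$$
Lemmas 2–4 assume Condition 1. None of them restricts the roots of the candidate.

**Lemma 2.** If $\delta$ has at most $k$ nonzero entries, where $k\ge1$, then
$$
D\ge cn\min\{(r-1)^2+\|\delta\|^2,\ 1/k\}.
$$

The information about $(\phi,\sigma)$ that is lost by fitting covariates is governed by the gap between the arithmetic mean $\bar\Omega$ and the harmonic mean $H$.

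**Lemma 3.** The matrix $\bar\Omega-H$ is positive semidefinite. For every $\varepsilon>0$ there is $C'_\varepsilon$, depending only on $\varepsilon$ and $M$, such that every matrix $U$ with $d$ orthonormal columns satisfies
$$
\operatorname{tr}U^T(\bar\Omega-H)U\le\varepsilon\min(d,D)+C'_\varepsilon\,d\,\|A_1-A_*\|^2 .
$$

For a subspace $V$, let $D_V$ be the Bhattacharyya distance between the laws, under $\theta$ and $\theta^*$, of the projection of $y$ onto $V^\perp$. The next lemma shows that half of $D$ survives this projection, even when $\dim V$ is of order $n$.

**Lemma 4.** There is $c_0=c_0(M)>0$ with the following property. Let $k$ be as in Lemma 2, let $\|A_*v\|\ge\|v\|/M$ for all $v\in V$, and suppose $k(D+\dim V)\le c_0n$. Then:

(a) $D\ge cn\{(r-1)^2+\|\delta\|^2\}$ and $\|A_1-A_*\|^2\le CkD/n$.

(b) $v^THv\ge\|A_*v\|^2/4$ for every $v\in\mathbb R^n$ with $\|A_*v\|\ge\|v\|/M$.

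(c) $D_V\ge D/2+(8\sigma_*^2)^{-1}\min_{v\in V}(\mu-v)^TH(\mu-v)$.

We now state the remaining conditions. They involve a large constant $C_0$ and the family $\mathcal S=\{S:|S\cup S_\beta|\le17s_\beta/\xi\}$.

**Condition 2.** $\|x_j\|^2\le n$ for all $j$, and $\|A_*v\|\ge\|v\|/M$ for all $v\in\operatorname{span}X_S$ and $S\in\mathcal S$.

The second requirement is automatic for stable errors, that is, when $|\Phi_*|\ge1/M$ on the disc. Under unit roots it excludes combinations that the true filter nearly annihilates, such as an intercept under random walk errors.

**Condition 3.** With $\Lambda=(s_\phi+1)\log n+\iota s_\beta^2/n$,
$$
\lambda_\beta\ge\max\{(1+\xi)\log p,\ C_0\Lambda\},\qquad \lambda_\phi\ge C_0\Lambda,
$$
$$
\tau_0\le n^{-C_0}/p,\qquad \max\{1,\sqrt n\|\beta^*\|\}\le\tau_1\le n^M .
$$

**Condition 4.** (i) $\operatorname{dist}^2(W\beta^*,\operatorname{span}W_S)\ge C_0\sigma_*^2\lambda_\beta|S_\beta\setminus S|$ for all $S\in\mathcal S$.

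(ii) $n(\phi_l^*)^2\ge C_0\lambda_\phi$ for all $l\in S_\phi$.

Part (i) is the separation condition of best subset selection [15, 16], for the regression one would run if $\phi^*$ were known. Let $\kappa$ be the smallest eigenvalue of $W_S^TW_S/n$ over $S\in\mathcal S$. Then (i) holds whenever $\kappa n\min_{j\in S_\beta}(\beta^*_j)^2\ge C_0\sigma_*^2\lambda_\beta$.

**Condition 5.** $G:=s_\beta\lambda_\beta+(s_\phi+1)\lambda_\phi\le C_0^{-1}\max\{n/K,\ \sqrt{n\lambda_\phi}\}$.

**Theorem 3.1.** There is $C_0=C_0(M,\xi,a,b)$ such that, if $n\ge C_0$ and Conditions 1–5 hold, then
$$
\mathbb E_*\big[1-\Pi(S=S_\beta,\ T=S_\phi\mid y)\big]\le11\exp\{-\xi\min(\lambda_\beta,\lambda_\phi)/16\}. \tag{5}
$$

*Proof.* The proof is in the Appendix. It sums fractional moments of likelihood ratios over a grid, a device from [2, 17]; Rényi divergences are used for sparse regression in [10]. The coefficients that a model shares with the truth are integrated out rather than discretized. As in Harville [8], this produces the likelihood of a projection of $y$, to which Lemma 4 applies. ∎

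The first corollary treats the fixed-signal regime of [12].

**Corollary 1.** Let $\sigma_*$ and the nonzero entries of $\beta^*$ and $\phi^*$ be fixed, and let $\Phi_*$ have no zero in the open unit disc. Suppose $\log p=o(n)$, $q\le n/2$, $\|x_j\|^2\le n$, and that $\kappa$ (with $\xi=1$) is bounded away from zero. Take either value of $\iota$, and
$$
K=q,\qquad\lambda_\beta=\lambda_\phi=2\log p+\log^2n,\qquad\tau_0=e^{-\lambda_\beta},\qquad\tau_1=n .
$$
Then $\Pi(S=S_\beta,T=S_\phi\mid y)\to1$ in probability.

*Proof.* Lemma 1(a) gives Condition 1 for large $M$. Condition 2 follows from $\|W_S\gamma\|^2\ge\kappa n\|\gamma\|^2\ge\kappa\|X_S\gamma\|^2/|S|$. Conditions 3–5 hold for large $n$, since $\log n\ll\lambda_\phi\ll n$ and $G=O(\lambda_\phi)$. ∎

The second corollary, obtained by direct substitution, treats weak signals and large supports.

**Corollary 2.** Assume Conditions 1 and 2. Take $\iota=0$, a fixed $K$, and $\tau_0,\tau_1$ as in Condition 3. There are constants $L,L'$, depending only on $(K,M,\xi,a,b)$, such that (5) holds for large $n$ with $\lambda_\beta=L\log(pn)$ and $\lambda_\phi=L\log n$, whenever
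$$
\min_{j\in S_\beta}|\beta_j^*|\ge L'\sigma_*\sqrt{\frac{\log(pn)}{\kappa n}},\qquad \min_{l\in S_\phi}|\phi^*_l|\ge L'\sqrt{\frac{\log n}{n}},\qquad s_\beta\log(pn)\le \frac n{L'} .
$$

The proof of Theorem 3.1 also covers undetectable lags, and covariates such as random walks that are regular only after whitening.

**Theorem 3.2.** For a suitable $C_0=C_0(M,\xi,a,b)$, Theorem 3.1 has the following two variants.

(a) Replace Condition 4(ii) by $\lambda_\beta\ge C_0s_\phi\lambda_\phi$. Then the right side of (5) bounds $\mathbb E_*\Pi(S\ne S_\beta\mid y)$.

(b) Replace $\operatorname{span}X_S$ by $\operatorname{span}W_S$ in Condition 2, and take $\Lambda=(s_\beta+s_\phi+1)\log n$ in Condition 3. Then (5) holds.

## 4 Sharpness of the Conditions

### 4.1 Signal strength

The rates in Corollary 2 are minimax when $\kappa$ is of constant order and $p$ and $q$ are at least a positive power of $n$. This is the standard Fano argument (see [16]). Take $\sigma=1$, and consider the $p$ parameters $(\beta,\phi)=(te_j,0)$, or the $q$ parameters $(0,te_l)$ with $|t|\le1/2$. Each has Kullback–Leibler divergence at most $nt^2$ from white noise. Hence no procedure identifies $j$ consistently if $nt^2\le\frac12\log p$, and none identifies $l$ consistently if $nt^2\le\frac12\log q$.

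### 4.2 Dimension

A periodic mean can be imitated by $k$ spurious lags of size $1/k$. The imitation costs about $n/k$ in log-likelihood and $k\lambda_\phi$ in log-prior, and it saves $s_\beta\lambda_\beta$. The least cost over $k\le K$ has the order of the right side of Condition 5. Write $\mathbf z=((-1)^t)_{t\le n}$.

**Theorem 4.1.** There are constants $C_0,C_3$, depending only on $(M,a,b)$, for which the following holds. Let $\phi^*=0$, $\sigma_*=1$, $\|x_j\|^2\le n$, and $X\beta^*=\nu\mathbf z$ with $\nu^2\le\min\{n,\ s_\beta\lambda_\beta/\sqrt n\}$. Let $\tau_0\le n^{-C_0}/p$, $1\le\tau_1\le n^M$, $\lambda_\phi\ge\log q$, and $\ell:=\lambda_\phi+\log n\le n$. If
$$
s_\beta\lambda_\beta\ge C_3\max\{n/K,\ \sqrt{n\ell}\}, \tag{6}
$$
then $\Pi(S=S_\beta\mid y)\to0$ in probability as $n\to\infty$.

This failure occurs while Conditions 1–4 hold. Take $q\le n/2$ and any hyperparameters with $\tau_1=n$ that satisfy (6), $s_\beta\lambda_\beta\le n$, and the bounds on $\lambda_\beta,\lambda_\phi,\tau_0$ in Condition 3. Choose $s_\beta$ orthogonal active columns of norm $\sqrt n$ with sum $\sqrt{s_\beta}\,\mathbf z$, and inactive columns orthogonal to them. Set the active coefficients to $\nu/\sqrt{s_\beta}$, where $\nu^2=C_0s_\beta\lambda_\beta/n$. For large $n$, both Conditions 1–4 and the hypotheses of Theorem 4.1 hold, and $\ell\le2\lambda_\phi$. Thus the bound on $s_\beta\lambda_\beta$ in Condition 5 is sharp up to a constant.

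The example in the Introduction is the case $s_\beta=\nu=1$, $K=q=\lfloor n/2\rfloor$, $\lambda_\beta=\log p$ and $\lambda_\phi=\log q$.

### 4.3 Location of the roots

If the unit disc in Condition 1 is replaced by any smaller concentric disc, no method can attain the conclusion of Theorem 3.1.

**Theorem 4.2.** Fix $\rho>1$, and let $p=q=1$ and $\sigma_*=1$. Let the covariate be $x=(c_n(n-t)\rho^{t-n})_{t\le n}$, scaled so that $\|x\|^2=n$. Put $I_n=[\rho-\rho^{-n/2},\rho+\rho^{-n/2}]$. Then $\inf_{\phi\in I_n}\|A(\phi)x\|/\|x\|$ is bounded away from zero for large $n$. Nevertheless, for all $|\beta_n|\le\rho^{n/8}$ and all tests $\psi_n$,
$$
\liminf_{n\to\infty}\Big[\sup_{\phi\in I_n}P_{0,\phi}(\psi_n=1)+\sup_{\phi\in I_n}P_{\beta_n,\phi}(\psi_n=0)\Big]\ge1 .
$$

In this design, knowledge of $\phi$ would make any $|\beta_n|\gg n^{-1/2}$ detectable. Without it, even exponentially large coefficients cannot be detected.

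## 5 Discussion

With a bounded number of active lags, and under Condition 2, an unknown non-explosive autoregression does not change the signal rate needed to select covariates. No unit root test or differencing is required. The prior must, however, keep the lags from imitating the mean. Corollary 1 achieves this by penalizing lags as heavily as covariates, and Corollary 2 by capping their number.

Three questions remain open. When $s_\phi$ grows, our penalties and signal conditions carry the term $s_\phi\log n$, and we do not know whether the factor $s_\phi$ is necessary. The proof uses Gaussian innovations. Finally, the posterior can be sampled by Gibbs steps that alternate between two linear spike-and-slab models, but we make no claim about their mixing time.

## 6 Appendix: Proofs of the Technical Results

### Proof of Lemma 1

(a) Fix $\alpha\in\mathbb R$. The real polynomial $t\mapsto\operatorname{Re}\Phi_*(te^{i\alpha})$ has constant term one and at most $s_\phi+1$ terms. By Descartes' rule of signs it has at most $s_\phi$ positive zeros. If the argument exceeded $(s_\phi+1)\pi$ in absolute value on this ray, it would pass through $s_\phi+1$ odd multiples of $\pi/2$, each giving a zero. This proves the first claim. If $\|\phi^*\|_1\le1$, then $\operatorname{Re}\Phi_*>0$ on the open disc, which proves the second.

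(b) For $g$ bounded and analytic on the disc, $g(B)$ is the compression of multiplication by $g$ on the Hardy space $H^2$ to the polynomials of degree less than $n$. Hence $\|g(B)\|\le\sup|g|$, and in particular $\|A_*\|\le M$. The map $g\mapsto g(B)$ is multiplicative.

Let $m=\lceil M\rceil$. The function $\Phi_*^{-1/m}$ has argument in $[-1,1]$, hence positive real part, and it equals one at $0$. By Carathéodory's lemma [6], the Taylor coefficients of such a function have modulus at most $2$. So $\|\Phi_*^{-1/m}(B)\|\le2n$, and $\|A_*^{-1}\|\le(2n)^m$.

For (4) we pass to a fractional power, in the spirit of [11]. The function $g=(\Phi_*/M)^{1/m}$ has real coefficients, $|g|\le1$ and $|\arg g|\le\pi/3$. Therefore $|1-g|^2\le1-|g|+|g|^2\le1$. The matrix $J=g(B)$ thus satisfies $\|J\|\le1$, $\|I-J\|\le1$ and $A_*=MJ^m$. Expanding $\|(I-J^T)v\|^2\le\|v\|^2$ gives
$$
\|J^Tv\|^2\le2\|v\|\,\|Jv\| .
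$$
Let $\|v\|=1$ and $t_i=\|J^iv\|\le1$. For $i\ge1$,
$$
t_i^2=\langle J^{i-1}v,\ J^TJ^iv\rangle\le\sqrt{2t_{i+1}},\qquad\text{while}\qquad \|A_*^Tv\|\le M\|J^Tv\|\le M\sqrt{2t_1}.
$$
Iterating the first inequality, we find $\eta=\eta(\varepsilon,M)>0$ such that $\|A_*v\|=Mt_m\le\eta$ implies $\|A_*^Tv\|\le\varepsilon$. If instead $\|A_*v\|>\eta$, then $\|A_*^Tv\|\le M\le(M/\eta)\|A_*v\|$. ∎

### Proof of Lemma 2

Taking successive Schur complements gives $\det(\Omega_*+\Omega_1)=\prod_{t=1}^nd_t$, where
$$
d_t=\min\{\|A_*v\|^2+\|A_1v\|^2:\ v_1=\dots=v_{t-1}=0,\ v_t=1\}.
$$
For such $v$, write $A_*v=e_t+w_*$ and $A_1v=re_t+w_1$. By triangularity, $w_*$ and $w_1$ are orthogonal to $e_t$, so the objective equals $1+r^2+\|w_*\|^2+\|w_1\|^2$. Since $A_1A_*v=A_*A_1v$,
$$
r\{A(\phi)-A_*\}e_t=A_*w_1-A_1w_* .
$$
For $t\le n-q$ the left side has norm $r\|\delta\|$. The Cauchy–Schwarz inequality then gives $\|w_*\|^2+\|w_1\|^2\ge r^2\|\delta\|^2/(\|A_*\|^2+\|A_1\|^2)$. Consequently
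$$
2D\ge n\log\frac{1+r^2}{2r}+(n-q)\log\Big(1+\frac{r^2\|\delta\|^2}{(1+r^2)(\|A_*\|^2+\|A_1\|^2)}\Big).
$$
If $r\notin[1/2,2]$, the first term is at least $n\log(5/4)$ and we are done. Otherwise the first term is at least $cn(r-1)^2$. Since $\|A_1\|\le2(M+\sqrt k\|\delta\|)$ and $n-q\ge n/M$, the second is at least $cn\min(\|\delta\|^2,1/k)$. ∎

### Proof of Lemma 3

Put $A_\pm=(A_1\pm A_*)/2$, $Y_\pm=A_\pm\bar\Omega^{-1/2}$ and $\eta=\|A_1-A_*\|=2\|A_-\|$. Since $\bar\Omega=A_+^TA_++A_-^TA_-$, we have $Y_+^TY_++Y_-^TY_-=I$, and both $Y_\pm$ are contractions. Moreover
$$
\det(I-Y_-^TY_-)=\frac{\{(1+r)/2\}^{2n}}{\det\bar\Omega}\ge\frac{r^n}{\det\bar\Omega}=e^{-2D},
$$
so that $\|Y_-\|_F^2\le2D$.

Let $\tilde\Omega=(\Omega_1-\Omega_*)/2=A_+^TA_-+A_-^TA_+$. Then
$$
H=(\bar\Omega+\tilde\Omega)\bar\Omega^{-1}(\bar\Omega-\tilde\Omega)=\bar\Omega-FF^T,\qquad F=\tilde\Omega\bar\Omega^{-1/2}=A_*^TY_-+A_-^T(Y_++Y_-).
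$$
This proves semidefiniteness. Commutativity gives $A_*Y_-=A_-(Y_+-Y_-)$, so $\|A_*Y_-\|\le\eta$. By (4), every unit vector $w$ satisfies
$$
\|Fw\|\le\varepsilon\|Y_-w\|+(C_\varepsilon+1)\eta .
$$
The trace of $U^TFF^TU$ is at most the sum of the $d$ largest squared singular values of $F$. This sum equals $\sum_{i\le d}\|Fw_i\|^2$ for some orthonormal $w_i$, and is therefore at most
$$
2\varepsilon^2\min(d,2D)+2d(C_\varepsilon+1)^2\eta^2 .
$$
Renaming $\varepsilon$ completes the proof. ∎

### Proof of Lemma 4

For small $c_0$, the minimum in Lemma 2 cannot equal $1/k$. This gives the first claim in (a). The second follows from $\|A_1-A_*\|\le M|r-1|+r\sqrt k\|\delta\|$.

Let $d=\dim V$, and let $U$ be an orthonormal basis of $V$. Apply Lemma 3 with $\varepsilon=1/(8M^2)$, once to a single unit vector and once to $U$. By (a) and $k(D+d)\le c_0n$, a small enough $c_0$ gives
$$
\|\bar\Omega-H\|\le\frac1{4M^2},\qquad\operatorname{tr}U^T(\bar\Omega-H)U\le\frac D{4M^2}. \tag{7}
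$$
The first bound and $\bar\Omega\succeq\Omega_*/2$ prove (b). In particular $U^THU\succeq I/(4M^2)$.

Let $Q$ be an orthonormal basis of $V^\perp$. For positive definite $\Sigma$ we have the Schur complement identities
$$
\det Q^T\Sigma Q=\det\Sigma\,\det U^T\Sigma^{-1}U,\qquad \mu^TQ(Q^T\Sigma Q)^{-1}Q^T\mu=\min_{v\in V}(\mu-v)^T\Sigma^{-1}(\mu-v).
$$
Two Gaussian laws with mean difference $m$, covariances $\Sigma_0,\Sigma_1$ and average covariance $\bar\Sigma$ are at Bhattacharyya distance
$$
\tfrac18m^T\bar\Sigma^{-1}m+\tfrac12\log\{\det\bar\Sigma/(\det\Sigma_0\det\Sigma_1)^{1/2}\}.
$$
The average covariance of $y$ under $\theta$ and $\theta^*$ is $\sigma_*^2H^{-1}$. Applying the formula to $Q^Ty$ yields
$$
D_V=\frac{\min_{v\in V}(\mu-v)^TH(\mu-v)}{8\sigma_*^2}+D-\frac12\log\frac{(\det U^T\Omega_*U\,\det U^T\Omega_1U)^{1/2}}{\det U^THU}.
$$
By concavity of $\log\det$ and (7), the last logarithm is at most
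$$
\log\frac{\det U^T\bar\Omega U}{\det U^THU}\le4M^2\operatorname{tr}U^T(\bar\Omega-H)U\le D .
$$
This proves (c). ∎

### Proof of Theorem 3.1

Put $\omega=\xi/4$ and $\lambda=\min(\lambda_\beta,\lambda_\phi)$. Conditions 3 and 5 imply
$$
p\le e^{(1-2\omega)\lambda_\beta},\qquad G\min\{K,G/\lambda_\phi\}\le n/C_0,\qquad(s_\beta+s_\phi+1)\log n\le G\le n. \tag{8}
$$
We choose constants $C_1$, $C_2$ and $C_0$ in this order. The generic constants $c,C$ do not depend on $C_2$ or $C_0$. The event $\mathcal E=\{\|u\|^2\le4n\}$ has probability at least $1-e^{-n/2}$.

On $\mathcal E$, Lemma 1 and Condition 3 give $\|y\|\le n^C$. Hence all partial derivatives of $\theta\mapsto\log f_\theta(y)$ are bounded by $n^C$ on the convex set
$$
\Theta=\{\|\beta\|_1+\|\phi\|_1\le n^{M+5},\ n^{-1}\le\sigma\le2n\}.
$$
Choose $C_1\ge1$ so that, on $\mathcal E$,
$$
|\log f_\theta(y)-\log f_{\theta'}(y)|\le1\quad\text{if }\theta,\theta'\in\Theta\text{ and }\|\theta-\theta'\|_1\le2n^{-C_1}. \tag{9}
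$$
Set $h=n^{-C_1-3}$.

Call the spike coordinates *small* if their $\ell_1$ norm is at most $n^{-C_1}$. A standard Gaussian vector of dimension $N\le pn$ has $\ell_1$ norm at most $\sqrt N(\sqrt N+n)\le2pn^2$, except with probability $e^{-n^2/2}$. So, given $(S,T)$ and $\sigma\le n$, the spikes are small except with this prior probability.

**Step 1: the marginal likelihood.** For $R\subseteq S_\beta$, define
$$
f^R_\theta(y)=\int_{\mathbb R^R}f_\theta(y-X_R\gamma)\,d\gamma,\qquad f_\theta^\emptyset=f_\theta .
$$
We claim that on $\mathcal E$, for every such $R$,
$$
\int f_\theta(y)\,d\Pi\ \ge\ \Pi(S_\beta,S_\phi)\,n^{-C(|S_\beta\setminus R|+s_\phi+1)}\,(2\pi\sigma_*^{2\iota}\tau_1^2)^{-|R|/2}f_*^R(y). \tag{10}
$$

Condition 4(i) with $S=S_\beta\setminus\{j\}$ gives $\gamma_j^2\le(\beta_j^*)^2\|W_R\gamma\|^2/(C_0\sigma_*^2)$ for $j\in R$. Summing over $j$,
$$
\|\gamma\|^2\le\|\beta^*\|^2\|W_R\gamma\|^2/(C_0\sigma_*^2).
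$$
In particular $W_R$ and $X_R$ have full column rank. Consider the probability density in $\gamma$ proportional to $f_*(y-X_R\gamma)$, that is, to $\exp(-\|u-W_R\gamma/\sigma_*\|^2/2)$. Under it, $\|W_R\gamma\|^2$ has mean at most $\sigma_*^2(\|u\|^2+|R|)\le5n\sigma_*^2$. So $\|\gamma\|^2$ has mean at most $\tau_1^2/2$, and the ball $\|\gamma\|\le\tau_1$ contributes at least half of $f_*^R(y)$.

Now restrict the integral in (10) to the true model and to the following parameters:

- $\beta_R=\beta^*_R+\gamma$ with $\|\gamma\|\le\tau_1$;
- the other slab coordinates and $\sigma$ are within $h$ of their true values;
- the spikes are small.

The last two requirements have conditional prior probability at least $n^{-C(|S_\beta\setminus R|+s_\phi+1)}$. The conditional density of $\beta_R$ is at least $c(2\pi\sigma_*^{2\iota}\tau_1^2)^{-|R|/2}$, since $\|\beta_R\|\le2\tau_1$ and $(1+Mh)^n\le e$. Finally $f_\theta(y)\ge e^{-1}f_*(y-X_R\gamma)$ by (9). This proves (10).

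Since $\Pi(S_\beta,S_\phi)\ge e^{-G-2}$, taking $R=\emptyset$ and using (8) shows that the marginal likelihood is at least $e^{-Cn}$ on $\mathcal E$.

**Step 2: extreme parameters.** Call $(S,T,\theta)$ *regular* if $|S|\le n^2$, $n^{-1}\le\sigma\le n$, all slab coordinates have modulus at most $n^{M+2}$, and the spikes are small. We bound $\int f_\theta\,d\Pi$ over the remaining points, using $f_\theta\le\sigma^{-n}$.

The region $\sigma>n$ contributes at most $n^{-n}$. By the form of the inverse gamma density, the region $\sigma<1/n$ contributes at most $Cn^{n+2a}e^{-bn^2}$. The other irregular points have $f_\theta\le n^n$ and prior probability at most $e^{-cn^2}$. Here we use Gaussian tail bounds and $\Pi(|S|\ge N)\le1/N!$.

The total is at most $2n^{-n}$. By Step 1, the irregular points have posterior probability at most $e^{-n}$ on $\mathcal E$.

**Step 3: cells.** For a model $(S,T)$, count its errors by
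$$
i=|S_\beta\setminus S|,\quad j=|S\setminus S_\beta|,\quad i'=|S_\phi\setminus T|,\quad j'=|T\setminus S_\phi| .
$$
Given a regular point, round $\phi_T$ and $\sigma$ up to multiples of $h$, and set the other coordinates of $\phi$ to zero. Call the result $(\phi^\circ,\sigma^\circ)$. The point is *far* if
$$
D(\phi^\circ,\sigma^\circ)+j'\lambda_\phi>C_2G,
$$
and *near* otherwise. Put $R=\emptyset$ for far points and $R=S\cap S_\beta$ for near points. Obtain $\beta^\circ$ by rounding $\beta_{S\setminus R}$ in the same way and setting all other coordinates to zero.

A *cell* consists of the regular points with the same $(S,T)$ and the same $\theta^\circ=(\beta^\circ,\phi^\circ,\sigma^\circ)$. The cells do not depend on $y$, and each rounded coordinate takes at most $n^C$ values. From now on $r,\delta,\mu,H,D$ and $D_V$ refer to $\theta^\circ$, with $V=\operatorname{span}X_R$.

On a cell, (9) gives $f_\theta(y)\le ef_{\theta^\circ}(y-X_R\beta_R)$. The conditional prior density of $\beta_R$ is at most $e\{2\pi(\sigma^\circ)^{2\iota}\tau_1^2\}^{-|R|/2}$, because $(\sigma^\circ/\sigma)^n\le(1+nh)^n\le e$. Integrate over the cell and divide by (10). On $\mathcal E$ this gives
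$$
\Pi(\text{cell}\mid y)\le Z\,\mathcal L,\qquad \mathcal L=f^R_{\theta^\circ}(y)/f_*^R(y),
$$
$$
Z=e^{\lambda_\beta(i-j)+\lambda_\phi(i'-j')}\,n^{C(|S_\beta\setminus R|+s_\phi+1)}\,r^{\iota|R|}.
$$

Up to the factor $\det(X_R^TX_R)^{-1/2}$, $f_\theta^R$ is the density of the projection of $y$ onto $V^\perp$. Hence $\mathbb E_*\mathcal L=1$ and $\mathbb E_*\mathcal L^{1/2}=e^{-D_V}$. Hölder's inequality gives $\mathbb E_*\mathcal L^{1-\omega}\le e^{-2\omega D_V}$. Since $\min(1,x)\le x^{1-\omega}$,
$$
\mathbb E_*[\mathbf 1_{\mathcal E}\,\Pi(\text{cell}\mid y)]\le Z^{1-\omega}e^{-2\omega D_V}. \tag{11}
$$

**Step 4: far cells.** Here $V=\{0\}$, so $D_V\ge D>C_2G-j'\lambda_\phi$. By (8), the right side of (11) is at most
$$
\exp\{(C-2\omega C_2)G-(1-\omega)\lambda_\beta j-(1-3\omega)\lambda_\phi j'\}.
$$
At most $2^{s_\beta+s_\phi}p^jn^{j'}$ models have a given $(j,j')$. Each has at most $n^{C(s_\beta+s_\phi+1+j+j')}$ far cells. By (8) and $\omega\le1/4$, the sum of (11) over all far cells is at most
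$$
e^{(C-2\omega C_2)G}\sum_{j,j'\ge0}(n^Ce^{-\omega\lambda_\beta})^j(n^Ce^{-\lambda_\phi/4})^{j'}.
$$
For large $C_0$ the double sum is at most $4$. We fix $C_2$ so that the whole expression is at most $e^{-G}$.

**Step 5: near cells.** Now $D\le C_2G$, and the number of nonzero entries of $\delta$ is at most
$$
s_\phi+j'\le k:=\min\{2K,\ (1+C_2)G/\lambda_\phi\}.
$$
By (8), $k(D+|R|)\le(C_2+2)^2n/C_0\le c_0n$. Together with Condition 2, this allows us to apply Lemma 4.

Condition 4(ii) gives $n\|\delta\|^2\ge C_0\lambda_\phi i'$. If $j\le4i/\omega$, then $S$ and $S\cup S_\beta$ belong to $\mathcal S$. In that case Lemma 4(b), Condition 2 and Condition 4(i) give, for all $v\in V$,
$$
(\mu-v)^TH(\mu-v)\ge\tfrac14\|A_*(\mu-v)\|^2\ge\tfrac14C_0\sigma_*^2\lambda_\beta\,i .
$$
Parts (a) and (c) of Lemma 4 therefore yield, for large $C_0$,
$$
2\omega D_V\ge cn(r-1)^2+2\lambda_\phi i'+2\lambda_\beta\,i\,\mathbf 1\{j\le4i/\omega\}. \tag{12}
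$$
The first term controls the power of $r$ in $Z$, because
$$
r^{\iota|R|(1-\omega)}e^{-cn(r-1)^2}\le e^{\iota s_\beta|r-1|-cn(r-1)^2}\le e^{C\iota s_\beta^2/n}.
$$

Fix $(i,j,i',j')$ with $N=i+j+i'+j'\ge1$. At most $n^{i+i'+j'}p^j$ models have these counts. Each has at most $n^{C(j+j'+s_\phi+1)}$ near cells, and for these $|S_\beta\setminus R|=i$. By (8), (11) and (12), their total contribution is at most
$$
\exp\Big\{CN\Lambda+\lambda_\beta\big(i-\omega j-2i\,\mathbf 1\{j\le4i/\omega\}\big)-\lambda_\phi\big(i'+\tfrac34j'\big)\Big\}. \tag{13}
$$
The coefficient of $\lambda_\beta$ is at most $-i-\omega j/2$. This is clear when the indicator equals one, and otherwise it follows from $2i<\omega j/2$. Since $\Lambda\le\lambda/C_0$, expression (13) is at most $x^N$, where $x=e^{-\omega\lambda/4}\le1/5$.

Summing over all nonzero quadruples, the near cells of the wrong models contribute at most $(1-x)^{-4}-1\le8x$. Adding $e^{-G}$, $e^{-n}$ and $P(\mathcal E^c)$, each of which is at most $x$, proves (5). ∎

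### Proof of Theorem 3.2

(a) Condition 4(ii) was used only for the term $2\lambda_\phi i'$ in (12). Without it, the exponent in (13) grows by at most $2s_\phi\lambda_\phi\le2\lambda_\beta/C_0$. When $S\ne S_\beta$ we have $i+j\ge1$, so this increase is at most $\omega\lambda_\beta(i+j)/8$. For large $C_0$ the bound $x^N$ still holds for these models.

(b) Take $R=\emptyset$ for every cell. The additional factors $n^{Cs_\beta}$, in $Z$ and in the number of near cells, are absorbed by the new $\Lambda$. It remains to verify (12).

For a near cell and large $C_0$, Lemma 4(a) with $V=\{0\}$ gives $\|A_1-A_*\|\le1/(2M)$. By commutativity,
$$
H=2(A_1A_*)^T(A_*A_*^T+A_1A_1^T)^{-1}A_1A_* .
$$
If $j\le4i/\omega$, the modified Condition 2 applies to $w=A_*\mu$, so $\|A_1w\|\ge\|w\|/(2M)$. Hence
$$
\mu^TH\mu\ge c\|A_1w\|^2\ge c\|w\|^2\ge cC_0\sigma_*^2\lambda_\beta\,i .
$$
Parts (a) and (c) of Lemma 4 now give (12), and the rest of the proof is unchanged. ∎

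### Proof of Theorem 4.1

Let $k=\min\{K,\lceil\sqrt{n/\ell}\rceil\}$. Define $\theta^\circ=(0,\phi^\circ,1)$, where $\phi^\circ_l=(-1)^l/k$ for $l\le k$ and $\phi_l^\circ=0$ otherwise. The strictly lower triangular matrix $N=A(\phi^\circ)-I$ satisfies $\|N\|\le1$ and $\|N\|_F^2\le n/k$. The $t$th entry of $A(\phi^\circ)\mathbf z$ is $(-1)^t\{1-\min(t-1,k)/k\}$, so $\|A(\phi^\circ)\mathbf z\|^2\le k$.

With $v=Nu+\nu A(\phi^\circ)\mathbf z$,
$$
\log\{f_*(y)/f_{\theta^\circ}(y)\}=u^Tv+\tfrac12\|v\|^2 .
$$
Put $\chi=n/k+k\nu^2$, and note that $n/k\to\infty$. Since $v_t$ depends only on $u_1,\dots,u_{t-1}$, we have $\mathbb E(u^Tv)^2=\mathbb E\|v\|^2\le\chi$. Gaussian concentration gives $\|Nu\|\le2\sqrt{n/k}$ with probability tending to one. Hence the log-ratio is at most $5\chi$ with probability tending to one.

On $\mathcal E$ we have $\|y\|\le3n$, so (9) is available. Restrict the prior to the model $(\emptyset,\{1,\dots,k\})$, with small spikes and with the slab coordinates and $\sigma$ within $h$ of $\theta^\circ$. As in Step 1 above,
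$$
\int f_\theta(y)\,d\Pi\ge\Pi(\emptyset,\emptyset)\,e^{-k\lambda_\phi}n^{-Ck}f_{\theta^\circ}(y).
$$

On the other hand, the random variable $\int_{S=S_\beta}(f_\theta/f_*)\,d\Pi$ has mean
$$
\Pi(S=S_\beta)\le\Pi(\emptyset,\emptyset)\,e^{-s_\beta\lambda_\beta}(1+e^{-\lambda_\phi})^q\le\Pi(\emptyset,\emptyset)\,e^{1-s_\beta\lambda_\beta}.
$$
It exceeds $n$ times its mean with probability at most $1/n$. Thus, with probability tending to one,
$$
\log\Pi(S=S_\beta\mid y)\le-s_\beta\lambda_\beta+Ck\ell+5n/k+5k\nu^2 .
$$
Here $k\ell\le2\sqrt{n\ell}$, $n/k\le\max\{n/K,\sqrt{n\ell}\}$ and $k\nu^2\le2s_\beta\lambda_\beta/\sqrt{\log n}$. For large $C_3$, (6) makes the right side tend to $-\infty$. ∎

### Proof of Theorem 4.2

In this proof, implicit constants depend on $\rho$. Put $h=\rho^{-n/2}$ and $g_\phi=(\phi^{t-n})_{t\le n}$. We have $c_n\asymp\sqrt n$, and direct calculation gives $A(\rho)x=-c_ng_\rho+c_nn\rho^{1-n}e_1$. Hence, uniformly over $\phi\in I_n$,
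$$
\|A(\phi)x+c_ng_\rho\|=O(\sqrt n\,h),\qquad\|g_\phi-g_\rho\|=O(h). \tag{14}
$$
Since $\|g_\rho\|\ge1$, the first assertion follows.

Let $m_1$ and $m_0$ be the densities of $y$ when $\phi$ is uniform on $I_n$, with $\beta=\beta_n$ and $\beta=0$ respectively. The sum of the two error probabilities is at least $\int\min(m_0,m_1)$. We show that this integral tends to one, by imitating the covariate with a small shift of $\phi$.

Draw $\phi$ uniformly from $I_n$, and draw $y$ from $P_{\beta_n,\phi}$. Then $y_t=\phi y_{t-1}+w_t$, where $w=u+\beta_nA(\phi)x$ satisfies $\|w\|=O_P(\sqrt n\rho^{n/8})$. Solving the recursion backwards from $y_{n-1}$ gives
$$
y_{t-1}=\phi^{t-n}y_{n-1}-\sum_{s=t}^{n-1}\phi^{t-1-s}w_s .
$$
By Young's convolution inequality, $\|By-y_{n-1}g_\phi\|\le\|w\|/(\phi-1)$. Given $\phi$, the variable $y_{n-1}$ is Gaussian with standard deviation at least $\phi^{n-2}\asymp\rho^n$. So $|y_{n-1}|\ge\rho^{3n/4}$ with probability tending to one, and
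$$
\|By/y_{n-1}-g_\rho\|=O_P(h). \tag{15}
$$

Define the shift $\zeta(y)=-\beta_nc_n/y_{n-1}$, which is $O_P(\sqrt n\rho^{-5n/8})=o_P(h)$. Then
$$
A(\phi+\zeta)y=u+\Delta,\qquad\Delta=\beta_n\{A(\phi)x+c_nBy/y_{n-1}\}.
$$
By (14) and (15), $\|\Delta\|=O_P(\sqrt n\rho^{-3n/8})$.

For each fixed $y$, substitute $\phi+\zeta(y)$ for $\phi$ in the integral defining $m_0(y)$. The minimum of two integrals is at least the integral of the minimum, so
$$
\int\min(m_0,m_1)\ge\mathbb E\Big[\mathbf 1\{\phi+\zeta\in I_n\}\min\big\{1,\ e^{-u^T\Delta-\|\Delta\|^2/2}\big\}\Big].
$$
The quantity inside the expectation is bounded and tends to one in probability. The right side therefore tends to one. ∎
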